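\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{Skipping Through the Edge Probabilities to Generate\\ Multiplicative Attribute Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{YV12a} showed how to draw a graph with $n$ nodes and edge set $E$ from the Multiplicative Attribute Graph Model in expected time $O((\log n)^3|E|)$, when there are $\log_2 n$ unbiased attributes. We give a short, self-contained proof of a stronger statement. We lay the edge probabilities end to end on a line and cross it by uniformly distributed jumps. One comparison per jump decides whether to output an edge, and the resulting graph has exactly the required distribution. For arbitrary attribute vectors of length at most $\log_2 n$, the expected time is $O((1+\EE|E|)\log n)$, after preprocessing that is linear in the size of the input. No sampler for Kronecker graphs is needed.
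\end{abstract}

\section{Introduction}

This paper is about generating random graphs whose edges are independent but not equally likely. Simulation is a standard way to compare such a model with data, and it makes two demands on a sampler:
\begin{itemize}
\item The samples should follow the model exactly, so that a discrepancy with the data is not an artifact of the algorithm.
\item The cost should be governed by the number of edges, which is usually far below the number of pairs of nodes.
\end{itemize}

In the Multiplicative Attribute Graph Model (MAGM) of \citet{KL10}, each of $n$ nodes has $d$ binary attributes, and an edge probability is a product with one factor per attribute. The model extends the Kronecker Product Graph Model (KPGM) of \citet{L10}. \citet{YV12a} obtained the first sub-quadratic MAGM sampler by \emph{quilting}. They partition the nodes, identify each pair of parts with a piece of a permuted KPGM, and bound the number of parts by a Poisson approximation and a Chernoff bound. For $n=2^d$ and unbiased attributes this gives time $O((\log n)^3|E|)$.

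Quilting leaves the sampling itself to a KPGM routine, and the routine it calls is only approximate. \citet{YV12b} analyze this approximation and cover more parameters, with Poisson entries in place of Bernoulli ones. Exact samplers for the KPGM were given by \citet{MPN18} and \citet{REG19}. They group the pairs of nodes by probability and need further combinatorial work to access the groups.

Recent work on databases is also close. \citet{EHHS25} and \citet{LZL26} sample the results of a fixed acyclic join independently, with product probabilities. The former group results by rounded probability. The latter locate the results of high probability, treat them by direct trials, and use weighted draws and Poisson thinning for the rest. The recurrence \eqref{eq:rec} below can be read as a join of length $O(d)$, and we expect that the method of Liu et al.\ can be adapted to give a running time like ours.

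Our contribution is a simpler argument. One acceptance rule handles every probability in $[0,1]$, so there is no grouping, no separate treatment of likely edges, and no passage between Poisson and Bernoulli variables. The proof consists of one conditional probability (Theorem~\ref{thm:correct}), one recurrence (Theorem~\ref{thm:locate}), and the fact that a uniform jump has mean $1/2$ (Theorem~\ref{thm:main}). It uses nothing about the distribution of the attributes, and it depends on no cited result.

The ingredients have a long history. Laying probabilities end to end is familiar from systematic sampling \citep{M49}. Jumping over non-edges is standard with geometric jumps \citep{BB05,MH11}. Our rule is a form of discrete thinning \citep[Chapter~VI]{D86}, and it reuses what is left of a uniform variable, as in randomness recycling \citep{DS25}. The recurrence is the method of \citet{Y37} for multiplying a vector by a Kronecker product, and locating an edge bit by bit follows \citet{CZF04} and \citet{L10}.

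\subsection{Notation and Preliminaries}

Graphs are directed and may have loops. The node set is $V=\{1,\dots,n\}$ with $n\ge2$, the edge set is $E$, and $A_{ij}$ is the indicator of $(i,j)\in E$. We write $uv$ for the concatenation of bit strings, $|u|$ for length, and $\varnothing$ for the empty string. Bit strings are stored as integers. As is usual for these samplers, we charge unit time for real arithmetic, rounding down, a comparison, an array access, and a uniform draw from $[0,1)$.

\section{Multiplicative Attribute Graph Model}

The parameters are $d\ge1$ matrices $\Theta^{(k)}=(\theta^{(k)}_{cb})_{c,b\in\{0,1\}}$ with entries in $[0,1]$, and numbers $\mu^{(1)},\dots,\mu^{(d)}\in[0,1]$. Node $i$ has an attribute vector $f(i)\in\{0,1\}^d$. All attribute bits are independent, with $\PP(f_k(i)=1)=\mu^{(k)}$. Given the attributes, the $A_{ij}$ are independent Bernoulli variables with means
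\begin{equation}\label{eq:Q}
Q_{ij}=\prod_{k=1}^d\theta^{(k)}_{f_k(i)\,f_k(j)}.
\end{equation}
Like the quilting algorithm, we take the attributes as input. They are fixed unless we say otherwise. We write $f_{>k}(i)$ for the last $d-k$ bits of $f(i)$, and
\[
M=\sum_{i,j}Q_{ij}
\]
for the expected number of edges given the attributes.

\subsection{Sampling by Quilting}\label{sec:quilt}

The KPGM is the case in which every vector in $\{0,1\}^d$ belongs to exactly one node. Let $P=\Theta^{(1)}\otimes\cdots\otimes\Theta^{(d)}$ be its matrix of edge probabilities, and let $e_K$ be the sum of the entries of $P$. In a MAGM, let $B$ be the largest number of nodes that share an attribute vector.

The result of \citet{YV12a} is as follows. For $n=2^d$, quilting turns $B^2$ KPGM samples into one MAGM sample, in expected time $O(B^2e_K\log n)$. If every $\mu^{(k)}=1/2$, then $B\le\log_2n$ with high probability, and the time is $O((\log n)^3e_K)$. That paper writes $|E|$ in these bounds, while \citet{YV12b} restate the result with $e_K$. We prove the running time in both forms.

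Neither form includes the cost of reading the attributes. For example, suppose that $\theta^{(k)}_{11}=1$ for all $k$ and all other entries are zero. Then $e_K=1$, yet any exact sampler must inspect every node to learn whether it has a loop. We therefore state the preprocessing cost separately.

\section{Skipping Algorithm}

Order the pairs $(i,j)$ first by $i$, then lexicographically by $f(j)$, and then by $j$. In this order, cut $[0,M)$ into consecutive half-open intervals, giving the pair $(i,j)$ an interval of length $Q_{ij}$. For $x\in[0,M)$, the function \textsc{Locate}$(x)$ returns $(i,j,a,p)$, where $[a,a+p)$ is the interval containing $x$ and $(i,j)$ is its pair. Thus $p=Q_{ij}$.

The sampler moves from left to right. From its position $s$, it jumps to a uniform point $x\in[s,s+1)$. Given that the jump gets as far as the interval $[a,a+p)$, the point $x$ is uniform on $[a,s+1)$. We accept the pair if $x$ lies in the first fraction $p$ of this range, that is, if
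\begin{equation}\label{eq:rule}
x-a<p\,(s+1-a).
\end{equation}
The right side is at most $p$. Hence the test fails for every interval that the jump clears, and only the interval in which it lands has to be examined. This gives Algorithm~\ref{alg:skip}. We call one pass through its loop a \emph{round}.

\begin{algorithm}[ht]
\caption{Sampling by uniform jumps}\label{alg:skip}
\begin{algorithmic}[1]
\State $E\gets\emptyset$, \ $s\gets0$
\Loop
\State $x\gets s+U$, where $U$ is a fresh uniform draw from $[0,1)$
\State \textbf{if} $x\ge M$ \textbf{then return} $E$
\State $(i,j,a,p)\gets\textsc{Locate}(x)$
\State \textbf{if} $x-a<p\,(s+1-a)$ \textbf{then} add $(i,j)$ to $E$
\State $s\gets a+p$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness]\label{thm:correct}
Algorithm~\ref{alg:skip} terminates, and its output contains each pair $(i,j)$ independently with probability $Q_{ij}$.
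\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Locating a Point}

For a string $u$ of length $k\le d$, let $V_u$ be the set of nodes whose attribute vector begins with $u$. For a string $v=(v_{k+1},\dots,v_d)$ of the complementary length, put
\[
W(u,v)=\sum_{j\in V_u}\ \prod_{l=k+1}^d\theta^{(l)}_{v_l\,f_l(j)}.
\]
The first $k$ factors in \eqref{eq:Q} are the same for all $j\in V_u$, so
\begin{equation}\label{eq:mass}
\sum_{j\in V_u}Q_{ij}=\Bigl(\prod_{l=1}^k\theta^{(l)}_{f_l(i)\,u_l}\Bigr)\,W\bigl(u,f_{>k}(i)\bigr).
\end{equation}
If $|u|=d$, then $W(u,\varnothing)=|V_u|$. If $|u|=k-1$, $c$ is a bit and $|v|=d-k$, then splitting $V_u$ into $V_{u0}$ and $V_{u1}$ gives
\begin{equation}\label{eq:rec}
W(u,cv)=\theta^{(k)}_{c0}\,W(u0,v)+\theta^{(k)}_{c1}\,W(u1,v).
\end{equation}

In preprocessing, we put the nodes into the arrays $V_u$ with $|u|=d$, in increasing order. We then fill in the table $W$ by \eqref{eq:rec}, and compute
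\[
S_0=0,\qquad S_i=S_{i-1}+W(\varnothing,f(i))\quad(1\le i\le n).
\]
By \eqref{eq:mass}, the pairs with source $i$ occupy $[S_{i-1},S_i)$, and $M=S_n$. Algorithm~\ref{alg:locate} finds the source, then the attributes of the target, and then the target itself.

\begin{algorithm}[ht]
\caption{\textsc{Locate}$(x)$}\label{alg:locate}
\begin{algorithmic}[1]
\State find $i$ with $S_{i-1}\le x<S_i$ by binary search
\State $a\gets S_{i-1}$, \ $p\gets1$, \ $u\gets\varnothing$
\For{$k=1$ to $d$}
\State $h\gets p\,\theta^{(k)}_{f_k(i)\,0}\,W(u0,f_{>k}(i))$
\State \textbf{if} $x<a+h$ \textbf{then} $b\gets0$ \textbf{else} $b\gets1$
\State $a\gets a+bh$, \ $p\gets p\,\theta^{(k)}_{f_k(i)\,b}$, \ $u\gets ub$
\EndFor
\State $q\gets\lfloor(x-a)/p\rfloor$, \ $j\gets$ the $(q+1)$-th node of $V_u$
\State \textbf{return} $(i,j,a+qp,p)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Location]\label{thm:locate}
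The preprocessing takes time $O(d(n+2^d))$. After it, Algorithm~\ref{alg:locate} computes \textsc{Locate}$(x)$ in time $O(d+\log n)$.
\end{theorem}

The proof is in Appendix~\ref{sec:proofs}.

\subsection{Time Complexity}

Let $U_1,U_2,\dots$ be the sequence of independent uniform variables supplied to Algorithm~\ref{alg:skip}, and let $N$ be its number of rounds. Each round $t<N$ increases $s$ by at least $U_t$, and $s$ never exceeds $M$. Hence $U_1+\dots+U_N\le M+1$. The event $N\ge t$ depends only on $U_1,\dots,U_{t-1}$, so, as in Wald's identity,
\[
\frac{\EE N}{2}=\sum_{t\ge1}\EE[U_t]\,\PP(N\ge t)=\EE\sum_{t=1}^N U_t\le M+1.
\]
A round costs at most one call to \textsc{Locate} and $O(1)$ other operations. With Theorems~\ref{thm:correct} and~\ref{thm:locate}, this proves the main result.

\begin{theorem}[Main Theorem]\label{thm:main}
For all $n$, $d$, $\Theta^{(1)},\dots,\Theta^{(d)}$ and $f(1),\dots,f(n)$, after preprocessing in time $O(d(n+2^d))$, Algorithm~\ref{alg:skip} draws an exact MAGM sample in expected time
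\[
O\bigl((d+\log n)(1+M)\bigr).
\]
In particular, if $2^d\le n$, then the preprocessing is linear in the number $nd$ of attribute bits, and the expected sampling time is $O((1+\EE|E|)\log n)$. The implied constants are absolute.
\end{theorem}

\paragraph{Balanced Attributes.}
Let $n=2^d$ and $\mu^{(k)}=1/2$ for all $k$. Theorem~\ref{thm:main} already gives the bound of \citet{YV12a} in terms of $|E|$, with $\log n$ in place of $(\log n)^3$. To express it through $e_K$, average over the attributes. We have $\EE Q_{ij}=e_K/n^2$ for $i\ne j$ and $\EE Q_{ii}=\operatorname{tr}(P)/n\le e_K/n$. Thus $\EE M\le2e_K$, and the expected sampling time is $O((1+e_K)\log n)$.

The remaining statements of Section~\ref{sec:quilt} can be recovered as well, although Theorem~\ref{thm:main} does not need them. For every choice of attributes,
\[
M=\sum_{y,z\in\{0,1\}^d}|V_y|\,|V_z|\,P_{yz}\le B^2e_K,
\]
so our bound implies the quilting bound instance by instance. A union bound over the $n$ vectors and the sets of $d+1$ nodes gives
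\[
\PP(B>\log_2n)\le n\binom{n}{d+1}n^{-(d+1)}\le\frac{2^d}{(d+1)!}\longrightarrow0.
\]

\paragraph{Unbalanced Attributes.}
Theorem~\ref{thm:main} holds for each fixed choice of attributes, so it can be averaged over any distribution. For $n=2^d$, the expected sampling time is therefore $O((1+\EE|E|)\log n)$ for all $\mu^{(1)},\dots,\mu^{(d)}$.

\subsection{Other Numbers of Attributes}

The case $n>2^d$ needs no separate argument, since the last part of Theorem~\ref{thm:main} covers it. When $n<2^d$, the expected sampling time is $O(d(1+M))$, and the table costs $O(d2^d)$ once. This preprocessing remains sub-quadratic for $d\le(2-\varepsilon)\log_2n$, where $\varepsilon>0$ is fixed.

\section{Conclusion}

Uniform jumps and the test \eqref{eq:rule} reduce the sampling of independent edges to a search in the partial sums of their probabilities. For the MAGM, the recurrence \eqref{eq:rec} supplies those sums. This proves the sampling theorem of \citet{YV12a} with an exact output distribution, two fewer logarithmic factors, and no condition on the attribute probabilities. The method does not help when $d\ge2\log_2n$, because the table is then at least as large as the matrix $Q$.

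\appendix

\section{Technical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
Every round but the last moves $s$ past at least one of the $n^2$ intervals, so the algorithm terminates.

Fix a pair with interval $[a,a+p)$, and let $\tau$ be the first round in which $x\ge a$. Such a round exists, because $x\ge M$ in the last one. The rounds before $\tau$ land in earlier intervals, so round $\tau$ starts with $s\le a\le x<s+1$. Thus $r=s+1-a$ lies in $(0,1]$. The fixed pair can be output only in round $\tau$, since any later round starts with $s\ge a+p$. As $pr\le p$, it is output if and only if $x-a<pr$ in that round.

Condition on $\tau=t$ and on the draws of rounds $1,\dots,t-1$. These determine $s$ and $r$. They also determine which earlier pairs are output, because $x\ge a$ from round $t$ on. The only condition imposed on the fresh draw of round $t$ is $x\ge a$. Hence $x-a$ is conditionally uniform on $[0,r)$, and the pair is output with conditional probability $pr/r=p$.

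Each pair $(i,j)$ is therefore output with probability $Q_{ij}$ given the outcomes of all earlier pairs. The chain rule gives independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:locate}]
Forming the arrays $V_u$ takes time $O(nd+2^d)$. The table has $(d+1)2^d$ entries, indexed by $|u|$ and the $d$-bit integer $uv$. In order of decreasing $|u|$, each takes constant time by \eqref{eq:rec}. The sums $S_i$ take time $O(n)$. A call makes one binary search and $O(d)$ further operations.

In our order, the pairs in $\{i\}\times V_u$ are consecutive, so together they occupy an interval. The loop maintains the following invariant: this interval starts at $a$ and contains $x$, and $p=\prod_{l\le|u|}\theta^{(l)}_{f_l(i)\,u_l}$. The invariant holds for $u=\varnothing$ by the choice of $i$. In step $k$, the interval splits into a left part for $V_{u0}$ and a right part for $V_{u1}$. The left part has length $h$ by \eqref{eq:mass}, so the update selects the part containing $x$ and preserves the invariant.

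After step $d$, the interval consists of $|V_u|$ intervals of length $p$, one for each node of $V_u$ in increasing order. It contains $x$, so $p>0$ and $0\le q<|V_u|$. The point $x$ lies in the $(q+1)$-th of these intervals, which is the one returned.
\end{proof}

\end{document}
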